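# POLYNOMIAL MATRICES OF RANK TWO WITH UNBOUNDED INNER RANK

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over every field, we exhibit $(n\times n)$-matrices of polynomials that have rank $2$ and inner rank at least $(1-o(1))\log n/\log\log n$. The number of variables grows with $n$. The proof also shows that stably free modules of any fixed rank $r\ge2$ can require arbitrarily many generators, and that an arithmetic computation tree finding a nonzero solution of $m$ independent complex linear equations in $m+2$ unknowns needs a number of branchings that is unbounded in $m$.

**Keywords.** Inner rank, multiplicative complexity, stably free modules, complexity of solving linear systems.

**Subject classification.** 68Q17, 15A54, 13C10, 55R25.

## Introduction

A matrix $A$ over a commutative integral domain $K$ has its usual rank $rk(A)$, taken over the field of fractions. Its *inner rank* $Rk(A)$ is the least $s$ such that $A=BC$ over $K$, where $B$ has $s$ columns. This is the *multiplicative complexity* over $K$ of the bilinear form with matrix $A$ (Grigoriev 1981).

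Over the min-plus semiring, the same definition gives the Barvinok rank, which is unbounded already on matrices of tropical and Kapranov rank $2$ (Develin *et al.* 2005). When comparing ranks in his paper on tropical linear systems, Grigoriev (2013) remarks that over polynomial rings $Rk$ can exceed $rk$ by a factor up to $2$. We show that the classical gap is unbounded, like the tropical one: no function of $rk$ bounds $Rk$ over all polynomial rings.

Let $F$ be any field and $X$ an $(m\times(m+2))$-matrix of variables. Define the matrix $A_m$ over $F[X]$ by

$$(0.1)\qquad uA_mv^T=\det\begin{pmatrix}X\\u\\v\end{pmatrix}$$

for row vectors $u,v$. Its off-diagonal entries are the maximal minors of $X$, up to sign. Our main result, Theorem 3.2, states that for every $k\ge1$,

$$(0.2)\qquad rk(A_m)=2,\qquad Rk(A_m)\ge k+2\quad\text{whenever } m\ge(5k)^{k+2}.$$

Rank $2$ is the least possible here, since over a unique factorization domain $rk=1$ implies $Rk=1$. The number of variables in (0.2) grows with $k$. We do not decide whether $Rk/rk$ is bounded for a fixed number of variables.

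The idea is as follows. The columns of $A_m$ span the solutions of the linear system $Xv=0$. A short factorization of $A_m$ would therefore give a few solutions that depend continuously on $X$ and never vanish together. The bundle of solutions is stably trivial, so its characteristic classes cannot exclude this. We pull it back to a homotopy orbit space of a finite group, and show that it descends to the ordinary orbit space, where a high power of its Euler class is nonzero. A quantitative form of Miller's theorem on maps from classifying spaces carries this obstruction back.

In Section 1, we prove that quantitative statement.

In Section 2, we consider complex systems of $m$ independent equations in $m+r$ unknowns, $r\ge2$. We prove that for large $m$, any $k$ continuous solutions have a common zero.

In Section 3, we pass to arbitrary fields. We obtain stably free modules of rank $r$ that need at least $r+k$ generators, and we prove (0.2).

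In Section 4, we deduce a lower bound on the number of branchings needed to solve the systems of Section 2.

In Section 5, we study matrices with entries of degree at most $D$ over an infinite field. The supremum of $Rk/rk$ lies between $2^D/\binom{D}{\lfloor D/2\rfloor}\sim\sqrt{\pi D/2}$ and $D+1$. In particular, the factor $2$ is exceeded already in degree $3$.

Grigoriev (1979, 1981) characterized the Noetherian rings over which the two ranks agree, and showed that their difference can be arbitrarily large over regular rings of dimension at least $3$. For matrices of linear forms, the factor $2$ is the sharp ratio between non-commutative and commutative rank (Fortin & Reutenauer 2004; Derksen & Makam 2018).

The closest recent work restricts the factors to be multilinear or homogeneous. Moshkovitz & Zhu (2026) prove upper bounds for such decompositions of matrices. The lower bounds of Lampert & Moshkovitz (2025) and Chen & Zhao (2026) for the determinant apply to such decompositions of $A_m$. They give no information about $Rk(A_m)$: they are at most $m+2$, whereas splitting a factorization into homogeneous parts multiplies its length by up to $m+1$.

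Swan (1962) used characteristic classes to construct projective modules of rank $1$ that need many generators. For upper bounds in terms of dimension, see Asok *et al.* (2025). The case $k=1$ of our question is the classical problem of sections of Stiefel fibrations; for its algebraic form, see Raynaud (1968) and Gant (2025).

Our method builds on Miller (1984) and Lannes (1992). The map (2.5) below is modelled on the filtration of Stiefel manifolds in Miller (1985). Theorems on maps from classifying spaces were applied to problems of Borsuk–Ulam type by Bartsch (1992).

## 1. Mapping orbit spaces to a sphere

In Sections 1 and 2, $p$ is an odd prime and cohomology has coefficients in $\mathbb F_p$. Let $\mu$ be the group of complex $p$-th roots of unity, and put $B\mu=S^\infty/\mu$. In this section, spaces are pointed and of CW homotopy type. A map is *null* if it is based null-homotopic. The subscript $+$ adds a disjoint base point.

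**Theorem 1.1.** *For every odd $n\ge3$ and every $k\ge1$, there are a simply connected space $T_k$ and a map $S^n\to T_k$ with the following properties.*

*i) The homotopy groups of $T_k$ are finite $p$-groups and vanish in degrees above $np^k$.*

*ii) Let $M$ be a pointed $\mu^k$-CW complex and $f:M/\mu^k\to S^n$ a map. If the composite*

$$\big((S^\infty)^k_+\wedge M\big)/\mu^k\longrightarrow M/\mu^k\xrightarrow{\ f\ }S^n\longrightarrow T_k$$

*is null, then $f$ induces zero on $H^n$.*

Let $\mathcal U$ be the category of unstable modules over the mod $p$ Steenrod algebra. Take the minimal resolution $(P_s,\partial)_{s\ge0}$ of $\Sigma^n\mathbb F_p=\tilde H^*(S^n)$ by free unstable modules. Let $K_s$ be the product of Eilenberg–MacLane spaces $K(\mathbb F_p,t)$, one for each generator of $P_s$ of degree $t$. Thus $[Z,K_s]=\operatorname{Hom}_{\mathcal U}(P_s,\tilde H^*Z)$.

We use three known results.

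**(A)** *The Massey–Peterson tower* (Massey & Peterson 1967; for odd $p$, Barcus 1968; see also Harper & Miller 1989). Since $n$ is odd, $H^*(S^n)$ is the free unstable algebra on $\Sigma^n\mathbb F_p$. Hence there is a tower

$$\cdots\to T_1\to T_0=K_0=K(\mathbb F_p,n)$$

under $S^n$, in which $S^n\to T_0$ is the fundamental class and $T_{s+1}$ is the homotopy fibre of a map $\kappa_s:T_s\to\Omega^sK_{s+1}$. The restriction of $\kappa_s$ to the fibre $\Omega^sK_s$ of $T_s\to T_{s-1}$ is the map induced by $\partial$. Here $T_{-1}$ is a point.

**(B)** *Lannes' functor* (Lannes 1992; Schwartz 1994, Chapter 3). The functor $-\otimes\tilde H^*(B\mu)$ on $\mathcal U$ has an exact left adjoint $\overline T$, and $\overline T(\Sigma^n\mathbb F_p)=0$.

**(C)** *The algebraic EHP sequence* (Harper & Miller 1982; cf. Schwartz 1994, Section 1.7). For all $n,s,t\ge1$, there is an exact sequence

$$\operatorname{Ext}^s_{\mathcal U}(\Sigma^{n-1}\mathbb F_p,\Sigma^{t-1}\mathbb F_p)\to \operatorname{Ext}^s_{\mathcal U}(\Sigma^{n}\mathbb F_p,\Sigma^{t}\mathbb F_p)\to \operatorname{Ext}^{s-1}_{\mathcal U}(\Sigma^{n'}\mathbb F_p,\Sigma^{t-1}\mathbb F_p),$$

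where $n'=pn-1$ for even $n$, and $n'=p(n-1)+1$ for odd $n$.

**Lemma 1.2.** *The module $P_s$ has finitely many generators, and their degrees lie between $n+s$ and $np^s$.*

**Proof** (of Lemma 1.2). The minimal resolution is finite-dimensional in each degree, and minimality gives the lower bound. The number of generators of $P_s$ in degree $t$ is the dimension of $\operatorname{Ext}^s_{\mathcal U}(\Sigma^n\mathbb F_p,\Sigma^t\mathbb F_p)$.

We show by induction on $t$ that this group vanishes when $t>np^s$, for all $n,s\ge0$. This is clear for $s=0$. It holds for $n=0$ because $\mathbb F_p$ is projective in $\mathcal U$. Otherwise $t-1>(n-1)p^s$ and $t-1>(pn-1)p^{s-1}\ge n'p^{s-1}$, so both outer terms in (C) vanish. □

**Lemma 1.3.** *For any pointed space $W$, every map $W\wedge B\mu\to T_{s+1}$ becomes null after projection to $T_s$.*

**Proof** (of Lemma 1.3). Put $Z=W\wedge B\mu$. By (B), for each $j\ge0$ we have isomorphisms of complexes

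$$(1.4)\qquad [Z,\Omega^jK_\bullet]\cong\operatorname{Hom}_{\mathcal U}\big(P_\bullet,\Sigma^j\tilde H^*W\otimes\tilde H^*B\mu\big)\cong\operatorname{Hom}_{\mathcal U}\big(\overline TP_\bullet,\Sigma^j\tilde H^*W\big).$$

The functor $\overline T$ preserves projectives because its right adjoint is exact. Hence $\overline TP_\bullet$ is a projective resolution of zero. It is therefore contractible, and (1.4) is exact in every degree.

Let $f_j:Z\to T_j$ be the projections of the given map. We prove by induction that $f_j$ is null for $j\le s$. Since $f_{j-1}$ is null, $f_j$ deforms to a map $c:Z\to\Omega^jK_j$. Since $f_j$ lifts to $T_{j+1}$, the map $\kappa_jf_j$ is null. By (A), this says that $c$ is a cocycle of (1.4).

For $j=0$, we conclude that $c$ is null. For $j>0$, the map $c$ is a coboundary, so it factors up to homotopy as

$$Z\to\Omega^jK_{j-1}\to\Omega T_{j-1}\xrightarrow{\ \Omega\kappa_{j-1}\ }\Omega^jK_j.$$

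The composite $\Omega T_{j-1}\to\Omega^jK_j\to T_j$ is null, and hence so is $f_j$. □

**Proof** (of Theorem 1.1). Take $T_k$ from (A). Lemma 1.2 shows that it is simply connected and satisfies i).

For $0\le j\le k$, put $M_j=((S^\infty)^j_+\wedge M)/\mu^k$, where the first $j$ factors of $\mu^k$ act on the spheres. Let $g_j$ be the composite $M_j\to M_0\xrightarrow{f}S^n\to T_j$. We are given that $g_k$ is null, and we must prove that $g_0$ is null.

Suppose that $g_j$ is null, with $j\ge1$. Let $M'$ be the quotient of $(S^\infty)^{j-1}_+\wedge M$ by all factors of $\mu^k$ except the $j$-th. Then $M_j\to M_{j-1}$ is the projection

$$(S^\infty_+\wedge M')/\mu\to M'/\mu.$$

Its mapping cone is $(\tilde S\wedge M')/\mu$, where $\tilde S$ is the mapping cone of $S^\infty_+\to S^0$.

Let $W$ be the fixed subcomplex of $M'$. The remaining cells of $M'$ are free, and $\tilde S$ is contractible as a space. Hence $\tilde S\wedge W\to\tilde S\wedge M'$ is an equivariant homotopy equivalence. The mapping cone is therefore equivalent to $(\tilde S/\mu)\wedge W\simeq\Sigma W\wedge B\mu$.

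Because $g_j$ is null, the map $M_{j-1}\to S^n\to T_j$ extends over this cone. By Lemma 1.3, its projection $g_{j-1}$ is null. Descending induction on $j$ completes the proof. □

## 2. Common zeros of continuous solutions of linear systems

Fix $r\ge2$. Let $V_m$ be the Stiefel manifold of complex $(m\times(m+r))$-matrices $X$ with $XX^*=I$. The spaces $\ker X$ form a bundle $E$ of rank $r$ over $V_m$. Denote by $S_{m,k}$ the unit sphere bundle of $E^{\oplus k}$. Completion at $p$ is understood in the sense of Bousfield & Kan (1972).

**Theorem 2.1.** *Let $r\ge2$ and $k\ge1$, let $p>k$ be an odd prime, and let $m\ge(2r+1)k^2p^k$. Then any $k$ continuous sections of $E$ over $V_m$ have a common zero. Moreover, the $p$-completion of $S_{m,k}\to V_m$ has no section up to homotopy.*

The second statement implies the first. It will be needed for fields of positive characteristic.

Let $N_l\subset V_l$ consist of the matrices $(Q\mid\Theta)$ whose right $(l\times l)$-block $\Theta$ is lower triangular. The group $\mu^l$ of diagonal matrices acts on $N_l$ by

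$$g\cdot(Q\mid\Theta)=(gQ\mid g\Theta g^{-1}).$$

It acts on the bundle $E|_{N_l}$ through the matrices $I_r\oplus g$.

Deleting the last row and column gives a map $N_l\to N_{l-1}$. The deleted row has the form $(v,z)$, where $z\in\mathbb C$ and $v$ is orthogonal to the rows of the remaining matrix. Restriction to the kernel of that matrix identifies $v$ with an element of $E^*$. Thus $N_l$ is the sphere bundle $S(E^*\oplus\mathbb C)$ over $N_{l-1}$. In particular, $N_l$ is a closed connected manifold, and $Y_l:=N_l/\mu^l$ is a finite complex of dimension $(2r+1)l$.

**Lemma 2.2.** *The equivariant bundle $E|_{N_l}$ is the pull-back of a bundle $\bar E_l$ on $Y_l$. For $l<p$, its top Chern class satisfies $c_r(\bar E_l)^l\ne0$ in $H^*(Y_l)$.*

**Proof** (of Lemma 2.2). We use induction on $l$. For $l=0$, the space $Y_0$ is a point and the statement is trivial.

By the inductive hypothesis, $N_l/\mu^{l-1}$ is the bundle $S(\bar E_{l-1}^*\oplus\mathbb C)$ over $Y_{l-1}$. The bundle $E$ descends to it, with fibre

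$$(2.3)\qquad\{(w,u)\in\bar E_{l-1}\oplus\mathbb C:\ v(w)+zu=0\}$$

at the point $(v,z)$. The last factor $\mu$ acts by

$$(2.4)\qquad\zeta\cdot(v,z;w,u)=(\zeta v,z;w,\zeta u).$$

The action on the base is free where $v\ne0$. Where $v=0$, equation (2.3) forces $u=0$, so the action on the fibre is trivial. Hence the bundle descends to a bundle $\bar E_l$ on $Y_l$.

The projection $\pi:Y_l\to Y_{l-1}$ is a fibre bundle. Its fibre is the join $\Phi=S^1*\Lambda$, where $\Lambda=S^{2r-1}/\mu$ is a lens space. Put

$$e=c_r(\bar E_{l-1}),\qquad\delta=c_r(\bar E_l)-\pi^*e.$$

We establish three facts.

*First, $\delta^2=0$.* On $Y^0=\{v=0\}=Y_{l-1}\times S^1$, the bundles $\bar E_l$ and $\pi^*\bar E_{l-1}$ coincide. So $\delta$ is pulled back from

$$Y_l/Y^0=\Sigma^2\big((S(\bar E_{l-1}^*)/\mu)_+\big).$$

Products of reduced cohomology classes vanish on a suspension.

*Second, $H^*(Y_l)\to H^*(\Phi)$ is surjective.* Every class on $\Lambda$ comes from $B\mu$, and therefore extends to $S(\bar E_{l-1}^*)/\mu$. Hence every reduced class on $\Phi/S^1=\Sigma^2(\Lambda_+)$ extends to $Y_l/Y^0$. Such classes map onto $\tilde H^*(\Phi)$, since the inclusion $S^1\to\Phi$ is null-homotopic.

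*Third, $\delta|_\Phi\ne0$.* Allowing all $\zeta\in S^1$ in (2.4) shows that $\bar E_l|_\Phi$ is pulled back from a bundle $E'$ on $S^1*\mathbb{CP}^{r-1}$. The coordinate $w_1$ defines a section of the dual of $E'$. By (2.3), it vanishes only at the point where $z=v_2=\dots=v_r=0$. Near this point, choose representatives with $v_1>0$. Then $(v_2,\dots,v_r,z)/v_1$ are local coordinates, and

$$w_1=-(v_2w_2+\dots+v_rw_r+zu)/v_1.$$

So the zero is transversal. Consequently $c_r(E')$ is, up to sign, the double suspension of the top class of $\mathbb{CP}^{r-1}$. That top class pulls back to a nonzero class on $\Lambda$, whose degree $2r-2$ is positive because $r\ge2$. Its double suspension $\pm\delta|_\Phi$ is therefore nonzero.

By the last two facts and the Leray–Hirsch theorem, $1$ and $\delta$ belong to a basis of $H^*(Y_l)$ over $H^*(Y_{l-1})$. By the first fact,

$$c_r(\bar E_l)^l=\pi^*(e^l)+l\,\pi^*(e^{l-1})\,\delta.$$

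For $1\le l<p$, the coefficient of $\delta$ is nonzero by induction. □

**Proof** (of Theorem 2.1). Put $Y=Y_k$ and $\xi=\bar E_k^{\oplus k}$. By Lemma 2.2, the Euler class of $\xi$ is nonzero modulo $p$.

The real rank of $\xi$ is $2rk$, and $\dim Y=(2r+1)k$. Hence there is an oriented real bundle $\eta$ with $\xi\oplus\eta\cong Y\times\mathbb R^n$, where $n$ is the odd one of the numbers $(4r+1)k$ and $(4r+1)k+1$. In particular, $n<(4r+2)k$.

For a space $Z$ over $Y$, write $Z^\eta$ for the Thom space of the pull-back of $\eta$. The inclusion $\eta\subset Y\times\mathbb R^n$ defines a map

$$f:Y^\eta\to S^n.$$

The image of the fundamental class under $f^*$ is, up to sign, the product of the Euler class of $\xi$ and the Thom class of $\eta$. So $f$ is nonzero on $H^n$.

On the other hand, if the pull-back of $\xi$ to $Z$ has a unit section $\tau$, then $Z^\eta\to Y^\eta\to S^n$ is null. A null-homotopy is given by $y\mapsto y+t\tau$ for $0\le t\le\infty$.

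We now connect $Y$ with $V_m$. Put $a=(2r+1)kp^k$, so that $2a>np^k$ and $ka\le m$. A point of $(S^{2a-1})^k$ determines an isometric embedding $\varphi:\mathbb C^k\to(\mathbb C^a)^k\subset\mathbb C^m$, whose $l$-th column is the $l$-th unit vector placed in the $l$-th block. Let

$$\tilde Y_a=\big((S^{2a-1})^k\times N_k\big)/\mu^k,$$

where $g$ sends $(\varphi,X)$ to $(\varphi g^{-1},g\cdot X)$. The formula

$$(2.5)\qquad\big(\varphi,(Q\mid\Theta)\big)\longmapsto\big(\varphi Q\mid\varphi\Theta\varphi^*+I-\varphi\varphi^*\big)$$

is invariant under this action. The matrix on the right has orthonormal rows, and its kernel is $(I_r\oplus\varphi)\ker(Q\mid\Theta)$. Thus (2.5) defines a map $\tilde Y_a\to V_m$, and the pull-backs of $E^{\oplus k}$ and $\xi$ to $\tilde Y_a$ are isomorphic. Let $Z\to\tilde Y_a$ be their sphere bundle.

Suppose that the $p$-completion of $S_{m,k}\to V_m$ has a homotopy section. Since $V_m$ is simply connected, the homotopy fibre of the completed map is the completed sphere. Turn this map into a fibration and pull it back to $\tilde Y_a$. We obtain a fibration $Z'\to\tilde Y_a$ with a section, together with a map $Z\to Z'$ over $\tilde Y_a$. The latter is an isomorphism in mod $p$ homology on fibres, hence on total spaces, and hence on the Thom spaces $Z^\eta\to Z'^\eta$.

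By Theorem 1.1 i) and obstruction theory, $[Z'^\eta,T_k]\to[Z^\eta,T_k]$ is a bijection. The pull-back of $f$ to $Z^\eta$ is null, because $\xi$ has a tautological unit section over $Z$. Hence $Z'^\eta\to S^n\to T_k$ is null. Composing with the section of $Z'$, we find that $\tilde Y_a^\eta\to S^n\to T_k$ is null.

The pair $(\tilde Y_\infty^\eta,\tilde Y_a^\eta)$ has no homology below degree $2a$, while $\pi_j(T_k)=0$ for $j\ge2a$. So the null-homotopy extends to $\tilde Y_\infty^\eta$. Now apply Theorem 1.1 ii) with $M=N_k^\eta$. It says that $f$ is zero on $H^n$, a contradiction. □

## 3. Stably free modules and inner rank over an arbitrary field

Let $X$ and $X'$ be matrices of variables of sizes $m\times(m+r)$ and $(m+r)\times m$. For a field $F$, put

$$R=F[X,X']/(XX'-I),\qquad P=\ker(X:R^{m+r}\to R^m).$$

The $F$-algebra $R$ is smooth. Since $P\oplus R^m\cong R^{m+r}$, the module $P$ is stably free of rank $r$.

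**Theorem 3.1.** *Let $F$ be any field, $r\ge2$, $k\ge1$ and $m\ge(2r+1)k^2(5k)^k$. Then any $k$ elements of $P$ vanish together at some point of $\operatorname{Spec}R$ over the algebraic closure of $F$. Consequently, $P^{\oplus k}$ has no nonzero free direct summand, and $P$ needs at least $r+k$ generators.*

**Theorem 3.2.** *Let $F$ be any field, $k\ge1$ and $m\ge(5k)^{k+2}$. The matrix $A_m$ over $F[X]$ defined by (0.1) satisfies $rk(A_m)=2$ and $Rk(A_m)\ge k+2$. Hence $Rk(A_m)\ge(1-o(1))\log m/\log\log m$, uniformly in $F$.*

Let $\mathcal V$ be the scheme over $\mathbb Z$ given by $XX'=I$. Let $\mathcal S\to\mathcal V$ be the complement of the zero section in the bundle $(\ker X)^{\oplus k}$. A subscript denotes base change.

**Lemma 3.3.** *Let $O$ be a strictly Henselian Noetherian local ring in which $p$ is invertible, and let $O\to L$ be a homomorphism to an algebraically closed field. Then $\mathcal V_L\to\mathcal V_O$ and $\mathcal S_L\to\mathcal S_O$ induce isomorphisms on $H^*_{\text{ét}}(-,\mathbb F_p)$.*

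**Proof** (of Lemma 3.3). Both schemes are built from the base by steps of two kinds: taking a torsor under a vector bundle, and removing the zero section from a vector bundle. Indeed, a new row of $X$ is a nonzero vector modulo the preceding rows, together with a lift of it. The right inverses $X'$ form a torsor, and $\mathcal S\to\mathcal V$ is a step of the second kind.

The assertion holds for $\operatorname{Spec}L\to\operatorname{Spec}O$, since neither scheme has higher cohomology. Steps of the first kind preserve it by homotopy invariance. Steps of the second kind preserve it by the Gysin sequence and the five lemma. □

**Proof** (of Theorem 3.1). For the first assertion, we may assume that $F$ is algebraically closed. The interval $(k,5k]$ contains two odd primes: these are $3$ and $5$ for $k=1$, and Bertrand's postulate supplies them for $k\ge2$. Choose one of them, $p$, different from the characteristic of $F$.

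In characteristic $0$, let $O=\overline{\mathbb Q}$. In characteristic $\ell>0$, let $O$ be the strict Henselization of $\mathbb Z_{(\ell)}$. In both cases $O$ maps to $F$ and to $\mathbb C$.

We use the $p$-completed étale homotopy type (Artin & Mazur 1969; Friedlander 1982, Chapters 6 and 8). This functor from connected Noetherian schemes to spaces has two standard properties. It sends a morphism inducing an isomorphism on $H^*_{\text{ét}}(-,\mathbb F_p)$ to a weak equivalence. On a complex variety, it is naturally equivalent to the $p$-completion of the space of complex points.

By Lemma 3.3, this functor sends $\mathcal S_F\to\mathcal V_F$ to a map equivalent to the $p$-completion of $\mathcal S(\mathbb C)\to\mathcal V(\mathbb C)$. The embedding $X\mapsto(X,X^*)$ is a homotopy equivalence $V_m\to\mathcal V(\mathbb C)$, and it identifies the latter projection up to homotopy with $S_{m,k}\to V_m$.

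Any $k$ elements of $P$ without a common zero would define a section of $\mathcal S_F\to\mathcal V_F$. This contradicts Theorem 2.1.

A basis element of a free direct summand of $P^{\oplus k}$ would vanish nowhere, so there is no such summand. Finally, suppose that $r+k-1$ elements generate $P$. At a common zero of $k$ of them, the other $r-1$ would span an $r$-dimensional space, which is impossible. □

**Proof** (of Theorem 3.2). Evaluate $X$ at a matrix of rank $m$ over any field. The form (0.1) vanishes when $u$ or $v$ lies in the row space of $X$, and it is nondegenerate on the two-dimensional quotient by that space. Hence $A_m(X)$ has rank $2$, and its column space is $\ker X$. In particular, $rk(A_m)=2$.

Suppose that $A_m=BC$ over $F[X]$, where $B$ has $s$ columns. Take $r=2$ and pass to $R$. The matrix $\Pi=I-X'X$ is a projector onto $P$, and

$$(\Pi B)C=\Pi A_m=A_m.$$

So the $s$ columns of $\Pi B$ lie in $P$ and span its fibre at every point. They therefore generate $P$. Since $m\ge(5k)^{k+2}\ge5k^2(5k)^k$, Theorem 3.1 gives $s\ge k+2$. □

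**Remark 3.4.** *Inner rank does not increase on passing to a submatrix. Hence $A_m\oplus I_{r-2}$ gives the same lower bound for every fixed rank $r\ge2$. For $F=\mathbb C$, the proof needs only the first statement of Theorem 2.1, with $\Pi=I-X^*X$. It then applies even when the entries of $B$ and $C$ are arbitrary continuous functions on $V_m$.*

## 4. Branchings in solving linear systems

Following Smale (1987), consider finite computation trees whose inputs are the real and imaginary parts of the entries of $X$. A tree performs arithmetic operations, may use real constants, and branches in two on tests of the form $t\ge0$. Each leaf outputs a vector $v\in\mathbb C^{m+r}$. No admissible input may cause a division by zero.

For $r=1$, Cramer's rule gives a nonzero solution of every full-rank system $Xv=0$ without branching. One more unknown changes this, even if only a rough approximate solution is required.

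**Corollary 4.1.** *Let $r\ge2$, $k\ge1$ and $m\ge(2r+1)k^2(5k)^k$. Suppose that for every $X\in V_m$, a computation tree outputs a vector $v$ with $\|Xv\|<\|v\|$. Then the tree has at least $k$ branching nodes. In particular, this holds for a tree that finds a nonzero solution of every full-rank system.*

**Proof.** For the $j$-th leaf, let $U_j\subset V_m$ be the open set on which all divisions along the path to that leaf are defined. The formula at the leaf is a continuous map $v_j:U_j\to\mathbb C^{m+r}$. Choose a continuous function $\theta_j$ on $V_m$ that is positive on $U_j$ and zero elsewhere. Then

$$\theta_j(X)\,\frac{(I-X^*X)\,v_j(X)}{1+\|v_j(X)\|}$$

extends by zero to a continuous section of $E$.

Since $\|(I-X^*X)v\|^2=\|v\|^2-\|Xv\|^2$, this section is nonzero at every input reaching the $j$-th leaf. So the sections have no common zero. By Theorem 2.1, there are at least $k+1$ leaves, and hence at least $k$ branching nodes. □

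**Remark 4.2.** *Tropical linear systems with finite coefficients have no such obstruction. If there are fewer equations than unknowns, add rows of zeros until the difference is one. The tropical Cramer rule (Richter-Gebert et al. 2005) then gives a solution that depends continuously on the coefficients.*

## 5. Comparing the two ranks for matrices of bounded degree

For a field $F$, let $\rho(D)$ be the supremum of $Rk(A)/rk(A)$ over all nonzero matrices whose entries are polynomials of degree at most $D$, in any number of variables. The argument of this section uses no topology, but its examples have growing rank.

**Theorem 5.1.** *For every infinite field $F$ and every $D\ge1$,*

$$2^D\Big/\binom{D}{\lfloor D/2\rfloor}\le\rho(D)\le D+1.$$

*In particular, $\rho(1)=2$ and $\rho(3)\ge8/3$.*

Put $\Gamma=F[t_1,\dots,t_D]/(t_1^2,\dots,t_D^2)$ and $b=\binom{D}{\lfloor D/2\rfloor}$.

**Lemma 5.2.** *Every submodule of $\Gamma^q$ is generated by at most $qb$ elements.*

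**Proof** (of Lemma 5.2). Fix a monomial order on the free module. Among the leading monomials of elements of the submodule, take those minimal under divisibility, and choose one element for each. The chosen elements generate the submodule, by repeated cancellation of leading terms. In each of the $q$ coordinates, the minimal monomials form an antichain of subsets of $\{1,\dots,D\}$. By Sperner's theorem, such an antichain has at most $b$ members. □

**Proof** (of Theorem 5.1). The upper bound is the elimination of divisions of Strassen (1973). Let $rk(A)=r$, and translate the variables so that some $(r\times r)$-minor is nonzero at the origin. Then $A=UV$ over the ring of formal power series, where $U$ has $r$ columns. Denoting homogeneous parts by subscripts, we obtain

$$A=\sum_{i=0}^DU_i\,(V_0+\dots+V_{D-i}).$$

Thus $Rk(A)\le(D+1)r$.

For the lower bound, we use the linear matrices studied by Derksen & Makam (2018). Let $L(x)=\sum_ix_iL_i$ be the matrix of

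$$x\wedge-:\ \textstyle\bigwedge^jF^{2j+1}\to\bigwedge^{j+1}F^{2j+1}.$$

It has size $n=\binom{2j+1}{j}$ and rank $\binom{2j}{j}$. It is defined over the prime field, and extending the field cannot increase inner rank. So we may assume that $F$ is algebraically closed.

The function $W\mapsto\dim W-\dim\sum_iL_iW$ on subspaces is supermodular, so it has a unique smallest maximizer. This subspace is invariant under $GL_{2j+1}$. By irreducibility, it is zero or the whole exterior power, and in both cases the value of the function is $0$. Thus $\dim\sum_iL_iW\ge\dim W$ for every $W$. By the standard criterion for full non-commutative rank (see Ivanyos *et al.* 2017), there are then $(N\times N)$-matrices $Z_i$, for some $N$, such that $\sum_iL_i\otimes Z_i$ is invertible.

Take $D$ disjoint sets of variables and put $A=L(x^{(1)})\otimes\dots\otimes L(x^{(D)})$. Substitute

$$x_i^{(h)}\longmapsto t_h\cdot(I\otimes\dots\otimes Z_i\otimes\dots\otimes I),$$

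with $Z_i$ in position $h$. These matrices over $\Gamma$ commute: for equal $h$ their products vanish, and for different $h$ they act in different positions. Hence the substitution is a ring homomorphism. It sends $A$ to $t_1\cdots t_DJ$, where $J$ is an invertible matrix over $F$ of size $(nN)^D$.

A factorization of $A$ with inner size $s$ becomes $t_1\cdots t_DJ=B'C'$, with inner size $sN^D$. The matrix $B'$ maps the column module of $C'$ onto $t_1\cdots t_D\Gamma^{(nN)^D}$, which needs $(nN)^D$ generators. Lemma 5.2 gives $(nN)^D\le sN^Db$. Therefore

$$\frac{Rk(A)}{rk(A)}\ge\frac1b\left(\frac{2j+1}{j+1}\right)^D.$$

Letting $j\to\infty$ proves the lower bound. □

For $D=3$ and $j=5$, this gives a cubic matrix in $33$ variables with $Rk>2\,rk$. For the matrices $A_m$, a wide gap remains between Theorem 3.2 and the trivial bound $Rk(A_m)\le m+2$.
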